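\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sample}{\textsc{Sample}}

\title{Sensitivity Preprocessing for High-Dimensional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity preprocessing, introduced by Cummings and Durfee, replaces a statistic by one that is stable on every database and unchanged on well-behaved databases. Their efficient implementations are one-dimensional, and they asked for one for linear regression.

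We give a polynomial-time preprocessing for $\ell_p$ regression, $1<p\le2$, in any dimension. It reweights $n$ records of norm at most $R$ so that replacing one record changes the loss by a factor $1+O(\tau\log(nR))$ at all parameters simultaneously, where $1/n\le\tau\le c/\log(nR)$. It changes nothing if no record ever carries more than a $\tau$ fraction of the loss.

As a consequence, we obtain polynomial-time private estimators for subgaussian covariates in $\R^d$ with unknown covariance. They succeed with probability $0.9$ and depend logarithmically on an a priori range for the parameters.
(1) For linear regression with Gaussian noise, error $\alpha$ under $\rho$-concentrated differential privacy takes $\tilde O(d/\alpha^2+d/(\alpha\sqrt\rho))$ samples, which is optimal up to logarithms.
(2) Under pure $\eps$-differential privacy, $\tilde O(d/\alpha^2+d^{3/2}/(\alpha\eps))$ samples suffice for this problem and for mean estimation in Mahalanobis distance.
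(3) Corresponding bounds hold for all convex Lipschitz generalized linear losses.
For regression, the best efficient bounds previously known to us grew as $d^{3/2}$ under concentrated privacy and as $d^2$ under pure privacy.
\end{abstract}

\section{Introduction}

A differentially private algorithm must hide the effect of every record on every database \cite{DMNS06}. For many statistics, the largest possible effect of a record is far greater than its effect on realistic data. Linear regression is a basic example. One record can move the fit arbitrarily far, and whether it does so depends on the geometry of all the other records.

Cummings and Durfee \cite{CD20} proposed to handle this gap before adding any noise. They replace a real-valued statistic by a nearby function of prescribed sensitivity. Their general construction takes exponential time, and they implement it efficiently for the median, mean and variance of real numbers. Its natural extension fails from dimension three on, and treating coordinates separately loses a factor of the dimension. The first problem they leave open is to preprocess higher-dimensional statistics efficiently, and in particular linear regression.

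The usual substitute is to clip records to a public ellipsoid. This works well when the ellipsoid matches the covariance of the data. However, learning a covariance privately, even up to a constant factor, takes $\tilde\Omega(d^{3/2})$ samples \cite{Nar24}, while regression itself needs only about $d$. Under approximate privacy, one can instead use the empirical covariance internally and abort when a stability test fails \cite{BHS23,KDH23,BHH24}. The error probability of the test is charged to $\delta$, so these guarantees do not carry over to pure or concentrated privacy. Those notions call for stability on all databases, which preprocessing provides.

In this work we preprocess the \emph{loss function} of the regression. Running the recursion of \cite{CD20} separately at each parameter would give a stable loss, but that loss need not be convex. We only change the weights of the records. This preserves convexity, and also the uniform convexity that our privacy analysis uses.

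\subsection{Our Results}

\subsubsection*{Loss preprocessing overview}

The \emph{share} of a record is the largest fraction of the total loss that it carries at any parameter. For least squares, it is the leverage score of the record with its label appended.

\begin{theorem}[Informal version of Theorems \ref{thm:pre} and \ref{thm:reg}]
Consider $n$ records of norm at most $R$, the $\ell_p$ loss with $1<p\le 2$ and a negligible regularizer, and $1/n\le\tau\le c\sqrt{p-1}/\log(nR)$. There are weights in $(0,1]$, computable to any precision in polynomial time, with the following properties.
\begin{enumerate}
\item On every database, replacing one record changes the weighted loss everywhere by a factor $1+O(\tau\log(nR))$. The minimizer moves by $O(\tau\log(nR)/(p-1))$, measured in the weighted prediction norm relative to the norm of the residuals.
\item If all shares are at most $\tau$, then all weights equal $1$.
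\item On every database, all but $(d+1)/\tau$ weights equal $1$.
\end{enumerate}
\end{theorem}

The first bound does not involve the dimension. Our construction differs from the recursion of \cite{CD20}, and it measures sensitivity on the scale of the data rather than in a fixed norm. As in their work, each individual can be given a separate sensitivity parameter.

\subsubsection*{Private estimation with unknown covariance}

Call a random vector $u$ \emph{standard subgaussian} if $\Ex uu^\top=I$ and $\Ex\exp(\ip uv^2/C_0)\le2$ for all unit vectors $v$, where $C_0$ is a fixed constant. Write $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. In the next three theorems, $\alpha,\eps,\rho\in(0,1]$, the range $R\ge2$ is public, and $L=\ln n\cdot\ln(nR)$. The algorithms use $\mathrm{poly}(n,d,\log R)$ real arithmetic operations and loss evaluations. They are private on all databases; the distributional assumptions are needed only for accuracy.

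\begin{theorem}[Linear regression]\label{thm:linear}
Let the records be i.i.d.\ with $x=\Sigma^{1/2}u$ and $y=\ip x{\theta^*}+\sigma\xi$, where $u\in\R^d$ is standard subgaussian and $\xi\sim N(0,1)$ is independent of $u$. Suppose the unknown parameters satisfy $\Sigma\preceq R^2I$, $\|\theta^*\|_2\le R$ and $1/R\le\sigma\le R$. A polynomial-time algorithm achieves $\|\hat\theta-\theta^*\|_\Sigma\le\alpha\sigma$ with probability at least $0.9$
\begin{align*}
&\text{under $\rho$-zCDP, if } n\ge C\Big(\frac d{\alpha^2}+\frac{Ld}{\alpha\sqrt\rho}\Big),
&&\text{and under $\eps$-DP, if } n\ge C\Big(\frac d{\alpha^2}+\frac{Ld^{3/2}}{\alpha\eps}\Big).
\end{align*}
\end{theorem}

The first bound matches, up to logarithms, the lower bound of Cai, Wang and Zhang \cite{CWZ21} for well-conditioned covariates. Under concentrated privacy, an unknown and badly conditioned covariance therefore costs only logarithmic factors.

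The method also covers logistic, hinge and quantile losses, with no assumption on how the labels are generated.

\begin{theorem}[Generalized linear losses]\label{thm:glm}
Let $\phi(\cdot,y)$ be convex and $1$-Lipschitz, normalized by $\phi(0,y)=0$. Let the records $(x,y)$ be i.i.d.\ with $x$ as in Theorem \ref{thm:linear}. Suppose $\mathcal L(\theta)=\Ex\phi(\ip x\theta,y)$ has a minimizer $\theta^*$ with $\|\theta^*\|_2\le R$ and $\|\theta^*\|_\Sigma\le B$, for a public $B\in[1/R,R]$. A polynomial-time algorithm achieves
\[
\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le CB\big(\sqrt{d/n}+L\kappa\big)
\]
with probability at least $0.9$, where $\kappa=d/(n\sqrt\rho)$ under $\rho$-zCDP and $\kappa=d^{3/2}/(n\eps)$ under $\eps$-DP.
\end{theorem}

\begin{theorem}[Mean]\label{thm:mean}
Let the records be i.i.d.\ copies of $\mu+\Sigma^{1/2}u$, where $u$ is centered and standard subgaussian, $\|\mu\|_2\le R$ and $R^{-2}I\preceq\Sigma\preceq R^2I$. If $n\ge C(d/\alpha^2+Ld^{3/2}/(\alpha\eps))$, a polynomial-time $\eps$-DP algorithm achieves $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\alpha$ with probability at least $0.9$.
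\end{theorem}

The choice of $p$ is what produces these exponents. For subgaussian data, shares are about $d^{p/2}/n$. Taking $p=1+1/\ln n$ instead of $p=2$ lowers them from $d/n$ to $\sqrt d/n$, at the cost of only a logarithm in uniform convexity. We then show that an exponential mechanism with a random temperature turns shares of size $\tau$ into privacy parameters $\eps\approx d\tau/\alpha$ and $\sqrt\rho\approx\sqrt d\,\tau/\alpha$.

\subsubsection*{Optimality}

We show that the logarithmic loss in our general preprocessing theorem is necessary. We also show that, at constant accuracy, both conversions from shares to privacy are optimal up to logarithms. We do not show that $d^{3/2}$ is optimal for efficient pure privacy on subgaussian data.

\subsection{Related Work}

\subsubsection*{Private regression}

Gradient methods reach nearly linear sample size with a polynomial dependence on the condition number \cite{VTJ22}. Private preconditioning \cite{KLSU19} makes that dependence logarithmic under zCDP, using $\tilde O(d^{3/2}/\sqrt\rho)$ samples. Under approximate privacy, optimal rates are attainable in exponential time \cite{LKO22}.

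Two efficient algorithms are closest to ours. Brown et al.\ \cite{BHH24}, building on \cite{BHS23,KDH23}, achieve $(\eps,\delta)$-DP with
\[
\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{d\log^2(1/\delta)}{\eps^2}\Big)
\]
samples. Our zCDP bound implies the same expression without its last term, although their algorithm needs no range $R$. Anderson, Bakshi, Majid and Tiegel \cite{ABMT25} use sum-of-squares to achieve pure privacy for Gaussian data with $\tilde O(d^2/\alpha^2+d/(\alpha\eps)+d\log R/\eps)$ samples. Our pure bound improves on this, up to logarithms, when $\eps\gg\alpha/\sqrt d$. Their evidence that $d^2$ is necessary comes from the hardness of robust regression and concerns exponentially small failure probabilities, so it does not conflict with our results.

Black-box successors of \cite{CD20} handle arbitrary scalar functions \cite{LRSS25} and vector-valued functions \cite{AAS26}, using a number of queries exponential in $1/\eps$. The latter paper also describes an efficient subsample-test-aggregate reduction of Rubinstein et al., which assumes a stability test and has an application to regression.

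\subsubsection*{Sources of our techniques}

Shares are the sensitivity scores of the coreset literature \cite{LS10}, and their $d^{p/2}$ scaling for random matrices appears in \cite{WY23}. Capping leverage by reweighting goes back to robust estimators of scatter \cite{Mar76} and is used in \cite{CLM15}. Our iteration resembles the contraction of Cohen and Peng for Lewis weights \cite{CP15}. The new point is that damping the cap makes the fixed point stable on every database.

Our sampler is a mixture of exponential mechanisms \cite{MT07}. Gopi et al.\ \cite{GLL23} analyzed strongly convex exponential mechanisms in a fixed public norm. In our setting the norm depends on the data, and neighboring objectives do not differ by a function with a small Lipschitz constant. We handle this with Maurey's use of the Pr\'ekopa--Leindler inequality \cite{Mau91} and with heavy tails, as in smooth sensitivity \cite{NRS07}.

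\subsection{Organization}

Section \ref{sec:prelim} collects definitions and standard facts. Section \ref{sec:pre} gives the preprocessing and Section \ref{sec:sample} the sampler. Section \ref{sec:reg} treats linear regression, and Section \ref{sec:other} treats generalized linear losses and the mean. Section \ref{sec:opt} proves the lower bounds. The appendix contains a routine probabilistic estimate and the running time analysis.

\section{Preliminaries}\label{sec:prelim}

A database has $n$ records. Two databases are \emph{$j$-neighbors} if they differ only in record $j$. We allow a zero record, so this includes insertions and deletions. The letters $c,C$ denote positive constants that depend at most on $C_0$.

\begin{definition}[\cite{DMNS06,BS16}]
Let $P,Q$ range over the output laws of a mechanism on neighboring databases. The mechanism is \emph{$\eps$-DP} if always $P\le e^\eps Q$. It is \emph{$\rho$-zCDP} if always
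\[
\mathrm D_q(P\|Q):=\frac1{q-1}\ln\int P^qQ^{1-q}\le\rho q\qquad\text{for all }q>1 .
\]
\end{definition}

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta$. Its outputs on databases that differ in $k$ records have KL divergence at most $\rho k^2$ \cite{BS16}.

\begin{fact}[\cite{BCL94}]\label{fact:convex}
For $1<p\le2$,\; $\|a\|_p^2+\|b\|_p^2-2\|\frac{a+b}2\|_p^2\ge\frac{p-1}2\|a-b\|_p^2$.
\end{fact}

\begin{fact}[Pr\'ekopa--Leindler]\label{fact:pl}
If $f_1,f_2,f_3\ge0$ are measurable on $\R^d$ and $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$.
\end{fact}

\begin{fact}[Lewis weights; see \cite{WY23}]\label{fact:total}
For $1\le p\le2$ and finitely many vectors $a_i$ spanning $\R^m$,
\[
\sum_i\sup_{v\ne0}\frac{|\ip{a_i}v|^p}{\sum_k|\ip{a_k}v|^p}\le m .
\]
\end{fact}

\begin{fact}[Symmetrization and contraction \cite{LT91}]\label{fact:dev}
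Let $(u_i,\psi_i)$ be i.i.d., where $u_i\in\R^m$, $\Ex u_iu_i^\top=I$, and $\psi_i:\R\to\R$ is $1$-Lipschitz with $\psi_i(0)=0$. Then
\[
\Ex\sup_{\|v\|_2\le r}\Big|\frac1n\sum_i\psi_i(\ip{u_i}v)-\Ex\psi_1(\ip{u_1}v)\Big|\le4r\sqrt{m/n}.
\]
\end{fact}

\section{The Preprocessed Loss}\label{sec:pre}

We begin with arbitrary nonnegative losses on an arbitrary parameter set. Fix a positive function $\ell_0$ and a number $K\ge1$. A record is a function $\ell_i$ with $0\le\ell_i\le K\ell_0$. For $w\in(0,1]^n$ let
\[
F_w=\ell_0+\sum_iw_i\ell_i,\qquad s_i(w)=\sup_v\frac{\ell_i(v)}{F_w(v)} .
\]
The \emph{share} of record $i$ is $s_i(\mathbf 1)$.

The obvious way to cap shares at $\tau$ is to solve $w_i=\min\{1,\tau/s_i(w)\}$. This is unstable. A new record raises the weights of the capped records, and these then raise one another's weights. An exponent slightly below one damps this feedback while hardly affecting the cap.

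\begin{definition}[Preprocessed loss]
Fix thresholds $\tau_i>0$ and a number $\Lambda\ge2$ with $\Lambda\ge\ln(K/\tau_i)$ for all $i$. The weights $w(D)$ of a database $D$ are the fixed point of
\[
T(w)_i=\min\Big\{1,\big(\tau_i/s_i(w)\big)^{1-1/\Lambda}\Big\},
\]
where $T(w)_i=1$ if $\ell_i=0$. The \emph{preprocessed loss} is $F_D=F_{w(D)}$.
\end{definition}

\begin{theorem}\label{thm:pre}
Suppose $\Lambda\tau_i\le1/100$ for all $i$. The fixed point exists and is unique. Iterating $T$ from $\mathbf1$ for $k$ steps finds each $\ln w_i(D)$ to within $\Lambda e^{-k/\Lambda}$. Moreover:
\begin{enumerate}
\item[(a)] If $D,D'$ are $j$-neighbors with weights $w,w'$, then pointwise
\begin{equation}\label{eq:stable}
\sum_{i\ne j}|w_i-w'_i|\,\ell_i+w_j\ell_j+w'_j\ell'_j\le6\Lambda\tau_j\,F_D .
\end{equation}
In particular, $F_{D'}\le(1+6\Lambda\tau_j)F_D$.
\item[(b)] If $s_i(\mathbf1)\le\tau_i$ for all $i$, then $w(D)=\mathbf1$.
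\item[(c)] If $w_i(D)<1$, then $\sup w_i(D)\ell_i/F_D>\tau_i$.
\end{enumerate}
\end{theorem}

\subsection{Correctness of the Iteration}

\begin{lemma}\label{lem:contract}
The map $T$ takes values in $[e^{-\Lambda},1]^n$ and contracts the metric $\max_i|\ln(w_i/w'_i)|$ by the factor $1-1/\Lambda$.
\end{lemma}

\begin{proof}
The range follows from $s_i(w)\le K\le e^\Lambda\tau_i$. If $w,w'$ are at distance $\delta$, then $F_w$ and $F_{w'}$ are within a factor $e^\delta$ everywhere. Hence so are $s_i(w)$ and $s_i(w')$. The exponent multiplies this logarithmic distance by $1-1/\Lambda$, and the minimum with $1$ does not increase it.
\end{proof}

\begin{lemma}\label{lem:cap}
A fixed point satisfies $w_is_i(w)\le e\tau_i$ for all $i$, and $w_is_i(w)>\tau_i$ whenever $w_i<1$.
\end{lemma}

\begin{proof}
If $s_i(w)\le\tau_i$, then $w_i=1$ and both claims hold. Otherwise $w_is_i(w)=\tau_i(s_i(w)/\tau_i)^{1/\Lambda}$, and $1<s_i(w)/\tau_i\le e^\Lambda$.
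\end{proof}

\subsection{Proof of Theorem \ref{thm:pre}}

\begin{proof}
Existence, uniqueness and convergence follow from Lemma \ref{lem:contract}. Part (b) holds because in that case $T(\mathbf1)=\mathbf1$. Part (c) is contained in Lemma \ref{lem:cap}.

For (a), write $\tau=\tau_j$, $\delta=\max_{i\ne j}|\ln(w_i/w_i')|$ and $h=-\ln(1-e\tau)\le3\tau$. By Lemma \ref{lem:cap},
\[
e^{-h}F_D\le\ell_0+\sum_{i\neq j}w_i\ell_i\le e^\delta F_{D'},
\]
and the same holds with $D,D'$ exchanged. So $F_D$ and $F_{D'}$ are within a factor $e^{\delta+h}$. The fixed point equations for the common records now give $\delta\le(1-1/\Lambda)(\delta+h)$. Equivalently,
\[
\delta+h\le\Lambda h\le3\Lambda\tau\le0.03 .
\]
The left side of \eqref{eq:stable} is therefore at most
\[
\big(e^\delta-1+e\tau+e\tau\,e^{0.03}\big)F_D\le(3.1\Lambda\tau+5.6\tau)F_D\le6\Lambda\tau F_D. \qedhere
\]
\end{proof}

\subsection{The Preprocessed Norm}\label{sec:norm}

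We now specialize to vectors. Let $n\ge\max\{3,d+1\}$, $R\ge2$ and $1\le p\le2$. Records are vectors $z_i\in\R^m$, with $m\in\{d,d+1\}$. Any record of Euclidean norm above $R$ is first replaced by zero. For $v\ne0$ set
\[
\ell_i(v)=|\ip{z_i}v|^p,\qquad \ell_0(v)=\|\eta v\|_p^p,\qquad \eta=(nR)^{-3}.
\]
We may take $K=(nR)^8$. We use a common threshold $\tau\ge1/n$ and put
\[
\Lambda=9\ln(nR),\qquad\gamma=6\Lambda\tau,\qquad N=F_D^{1/p}.
\]
The norm $N$ is isometric to the norm of a subspace of $\ell_p$, so it satisfies Fact \ref{fact:convex}. Each step of the iteration consists of $n$ convex programs, since $1/s_i(w)=\min\{F_w(v):\ip{z_i}v=1\}$. Primes will denote the corresponding objects for a neighboring database.

Inequality \eqref{eq:stable} controls the increments of $N^2$ as well as its values.

\begin{lemma}\label{lem:grad}
Let $p>1$, $\Lambda\tau\le1/100$ and $(1+\gamma)^{-2}\le a\le(1+\gamma)^2$. Then $G=aN'^2-N^2$ satisfies
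\[
|G(v_1)-G(v_0)|\le10\gamma\,N(v_1-v_0)\max\{N(v_0),N(v_1)\}.
\]
\end{lemma}

\begin{proof}
Write $F_D=\sum_k\omega_k|\ip{z_k}\cdot|^p$ and $F_{D'}=\sum_k\omega'_k|\ip{z_k}\cdot|^p$ over one list of vectors. The list consists of the coordinate vectors scaled by $\eta$, the common records, and both versions of the changed record. Then \eqref{eq:stable} reads
\begin{equation}\label{eq:rows}
\sum_k|\omega_k-\omega'_k|\,|\ip{z_k}v|^p\le\gamma N(v)^p .
\end{equation}
At $v\ne0$, the derivative of $N^2$ in direction $u$ is $2N(v)^{2-p}A$, where
\[
A=\sum_k\omega_k|\ip{z_k}v|^{p-1}\operatorname{sgn}(\ip{z_k}v)\ip{z_k}u .
\]
By H\"older's inequality and \eqref{eq:rows}, $|A|\le N(v)^{p-1}N(u)$ and $|A'-A|\le\gamma N(v)^{p-1}N(u)$. The number $b=a(N'(v)/N(v))^{2-p}$ is within a factor $(1+\gamma)^3$ of $1$. Since $\gamma\le0.06$,
\[
|\partial_uG(v)|=2N(v)^{2-p}|bA'-A|\le2\big((1+\gamma)^4-1\big)N(v)N(u)\le10\gamma N(v)N(u).
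\]
Integrate along the segment from $v_0$ to $v_1$, on which $N$ is largest at an endpoint.
\end{proof}

\section{Private Sampling with a Random Temperature}\label{sec:sample}

The preprocessed loss is stable only multiplicatively. At a fixed temperature, the exponential mechanism would therefore have a large privacy loss far from the minimizer. Randomizing the temperature repairs this.

Let $\Theta\subset\R^d$ be a convex body. An \emph{energy} is a continuous convex function $E:\Theta\to\R$ with minimum $0$. Let $Z(t)=\int_\Theta e^{-tE}$, and let $P_t$ be the density $e^{-tE}/Z(t)$.

\begin{definition}
For $\beta\in(0,1]$ and an integer $\nu\ge d$, the mechanism $\Sample(E,\beta,\nu)$ draws $t>0$ from the Gamma density $\pi(t)\propto t^{\nu-1}e^{-\beta t}$ and outputs $\hat\theta\sim P_t$.
\end{definition}

For an ordered pair of energies $(E,E')$, put $W=E'-E$. For $x,y\in\Theta$ put
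\[
S=E(x)+E(y),\qquad J=S-2E\big(\tfrac{x+y}2\big),
\]
so that $0\le J\le S$. We use two conditions on the pair:
\begin{align}
E'&\le(1+3\zeta)E+\zeta\beta, \tag{A}\label{eq:A}\\
\big(W(x)-W(y)\big)^2&\le4\zeta^2\beta\,J\,(1+S)\quad\text{for all }x,y\in\Theta. \tag{B}\label{eq:B}
\end{align}

\begin{theorem}\label{thm:sample}
Let $0<\zeta\le1/3$, and let $P,P'$ be the output laws of $\Sample$ on $E,E'$.
\begin{enumerate}
\item[(a)] $P\{E(\hat\theta)>6\beta\}\le2^{-\nu}$.
\item[(b)] If \eqref{eq:A} holds for both orders of the pair, then $P\le e^{9\nu\zeta}P'$.
\item[(c)] If \eqref{eq:B} holds for both orders, then so does \eqref{eq:A}, and $\mathrm D_q(P\|P')\le18\nu\zeta^2q$ for all $q>1$.
\end{enumerate}
\end{theorem}

\subsection{Accuracy and Pure Privacy}

\begin{lemma}\label{lem:Z}
For $\lambda\ge1$ we have $Z(t/\lambda)\le\lambda^dZ(t)$.
\end{lemma}

\begin{proof}
Shrink $\Theta$ by the factor $\lambda$ toward a minimizer of $E$. The image lies in $\Theta$, and by convexity the image of $\theta$ has energy at most $E(\theta)/\lambda$. Integrating $e^{-tE}$ over the image gives $Z(t)\ge\lambda^{-d}Z(t/\lambda)$.
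\end{proof}

\begin{lemma}\label{lem:pure}
If $\zeta\le1/3$ and \eqref{eq:A} holds for both orders, then $P\le(1+3\zeta)^{2d+\nu}P'$.
\end{lemma}

\begin{proof}
Let $\lambda=1+3\zeta$ and $t=\lambda s$. The two instances of \eqref{eq:A} and Lemma \ref{lem:Z} give
\[
e^{-tE}\le e^{s\zeta\beta}e^{-sE'},\qquad
Z(t)\ge e^{-t\zeta\beta}Z'(\lambda t)\ge e^{-t\zeta\beta}\lambda^{-2d}Z'(s).
\]
Hence $P_t\le\lambda^{2d}e^{(1+\lambda)\zeta\beta s}P'_s$. Also $\pi(t)\,dt=\lambda^\nu e^{-3\zeta\beta s}\pi(s)\,ds$. Since $1+\lambda\le3$, the product of the two exponential factors is at most $1$. Integrating over $s$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:BA}
If $\zeta\le1/3$, then \eqref{eq:B} implies \eqref{eq:A}.
\end{lemma}

\begin{proof}
From $J\le S$ and $\beta\le1$ we get $|W(x)-W(y)|\le2\zeta(\sqrt{\beta S}+S)\le\zeta(\beta+3S)$. Let $y$ minimize $E'$, so that $W(y)=-E(y)$. Then
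\[
E'(x)=E(x)+W(x)\le(1+3\zeta)E(x)+\zeta\beta-(1-3\zeta)E(y). \qedhere
\]
\end{proof}

\subsection{Concentration of the Privacy Loss}

\begin{lemma}\label{lem:mgf}
Assume \eqref{eq:B}, and let $\bar W=W-\Ex_{P_t}W$. For $|r|\le1/(2\zeta)$,
\[
\ln\Ex_{P_t}e^{rt\bar W}\le2r^2\zeta^2\beta(t+4d).
\]
\end{lemma}

\begin{proof}
Put $b=2r^2\zeta^2\beta t$, so that $b\le t/2$. By \eqref{eq:B} and the AM--GM inequality,
\[
rt\big(W(x)-W(y)\big)\le\tfrac t2J+b(1+S)\le(t-b)J+b(1+S).
\]
Subtracting $tS$ and exponentiating gives
\[
e^{rtW(x)-tE(x)}\;e^{-rtW(y)-tE(y)}\le e^b\,e^{-2(t-b)E((x+y)/2)} .
\]
Extend these exponentials by zero outside $\Theta$. Fact \ref{fact:pl} and Lemma \ref{lem:Z} yield
\[
\Ex_{P_t}e^{rt\bar W}\cdot\Ex_{P_t}e^{-rt\bar W}\le e^b\Big(\frac{Z(t-b)}{Z(t)}\Big)^2\le e^b(1-b/t)^{-2d}\le e^{b+4db/t}.
\]
The second factor on the left is at least $1$ by Jensen's inequality.
\end{proof}

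\subsection{Proof of Theorem \ref{thm:sample}}

\begin{proof}
(a) Lemma \ref{lem:Z} gives $\Ex_{P_t}e^{tE/2}\le2^d$, so $P_t\{E>6\beta\}\le2^de^{-3\beta t}$. Averaging over $t$ gives $2^d4^{-\nu}\le2^{-\nu}$.

(b) This follows from Lemma \ref{lem:pure} and $d\le\nu$.

(c) Condition \eqref{eq:A} holds by Lemma \ref{lem:BA}. If $q>1/(2\zeta)$, then (b) gives $\mathrm D_q(P\|P')\le9\nu\zeta\le18\nu\zeta^2q$. Otherwise let $k=2q(q-1)\zeta^2\le1/2$. Lemma \ref{lem:mgf}, with $r=q-1$ and with $r=-1$, gives
\[
\int P_t^q(P'_t)^{1-q}=\Ex_{P_t}e^{(q-1)t\bar W}\cdot\big(\Ex_{P_t}e^{-t\bar W}\big)^{q-1}\le e^{k\beta(t+4d)} .
\]
Revealing $t$ can only increase the divergence, and $t$ has the same law in both mechanisms. Therefore
\[
e^{(q-1)\mathrm D_q(P\|P')}\le e^{4kd}\,\Ex_\pi e^{k\beta t}=e^{4kd}(1-k)^{-\nu}\le e^{6k\nu},
\]
so $\mathrm D_q(P\|P')\le12\nu\zeta^2q$.
\end{proof}

From now on $\Theta$ is the Euclidean ball of radius $R$ about the origin. We analyze exact weights and exact sampling. Appendix \ref{app:time} implements all our mechanisms in polynomial time. The implementation at most triples the privacy parameters, adds $2^{1-\nu}$ to the failure probability, and rounds the output by at most $(nR)^{-4}$.

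\section{Efficient Implementation for Linear Regression}\label{sec:reg}

\subsection{Guarantees on Every Database}

Apply Section \ref{sec:norm} to the vectors $z_i=(x_i,y_i)$, and define
\[
g(D)=\arg\min_{\theta\in\Theta}N(\theta,-1),\qquad M=N(g(D),-1),\qquad E(\theta)=\frac{N(\theta,-1)^2}{M^2}-1 .
\]
Thus $g(D)$ is the weighted $\ell_p$ fit and $M>0$ is the norm of its residuals. The relative prediction norm is $\|u\|_D=N(u,0)/M$. The regularizer satisfies $\ell_0(\theta,-1)^{1/p}\le(nR)^{-2}$ on $\Theta$.

\begin{theorem}\label{thm:reg}
Let $1<p\le2$, $\tau\ge1/n$, $\beta\in(0,1]$, and suppose that
\[
\zeta:=\frac{100\Lambda\tau}{\sqrt{\beta(p-1)}}\le\frac13 .
\]
\begin{enumerate}
\item[(a)] All neighbors satisfy $\|g(D)-g(D')\|_D\le200\Lambda\tau/(p-1)$.
\item[(b)] At most $(d+1)/\tau$ weights are below $1$. None are if all shares are at most $\tau$.
\item[(c)] $\Sample(E,\beta,\nu)$ is both $9\nu\zeta$-DP and $18\nu\zeta^2$-zCDP. With probability at least $1-2^{-\nu}$,
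\[
F_D(\hat\theta,-1)\le(1+6\beta)\min_{\theta\in\Theta}F_D(\theta,-1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fact \ref{fact:convex} and Lemma \ref{lem:grad}, applied with $a=M^2/M'^2$, give for all $x,y\in\Theta$
\begin{equation}\label{eq:two}
J\ge\tfrac{p-1}2\|x-y\|_D^2,\qquad|W(x)-W(y)|\le10\gamma\|x-y\|_D\sqrt{1+S}.
\end{equation}
Thus $(W(x)-W(y))^2\le kJ(1+S)$, where $k=200\gamma^2/(p-1)\le\zeta^2\beta$. This proves \eqref{eq:B}, and the other order follows by symmetry. Theorem \ref{thm:sample} now gives (c), since $(1+6\beta)^{p/2}\le1+6\beta$.

For (a), take $x=g(D)$ and $y=g(D')$. Then $J\le S=E(y)\le W(x)-W(y)$, so $S^2\le kS(1+S)$. As $k\le1/9$, this gives $S\le2k$. By \eqref{eq:two}, $\|x-y\|_D^2\le4k/(p-1)=800\gamma^2/(p-1)^2$.

Part (b) follows from Theorem \ref{thm:pre}(b),(c) and Fact \ref{fact:total}.
\end{proof}

\begin{remark}[Personalized privacy]
The proof compares one pair of neighbors at a time. Suppose individual $j$ has threshold $\tau_j$, and each $\tau_j$ satisfies the hypotheses of the theorem. Then $j$ receives privacy parameter $\eps_j=900\nu\Lambda\tau_j/\sqrt{\beta(p-1)}$ in the personalized sense used in \cite{CD20}.
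\end{remark}

\subsection{Accuracy for Subgaussian Data}

The following lemma is proved in Appendix \ref{app:design}.

\begin{lemma}\label{lem:design}
Let $u_1,\dots,u_n\in\R^m$ be i.i.d.\ standard subgaussian, with $m\le d+1$ and $n\ge Cd$. With probability at least $0.98$, the following hold.
\begin{enumerate}
\item[(a)] $\max_i\|u_i\|_2\le n$, and $c\|v\|_2\le\frac1n\sum_i|\ip{u_i}v|\le2\|v\|_2$ for all $v$.
\item[(b)] For every matrix $A$ and every $1\le p\le1+1/\ln n$, the records $z_i=Au_i$ have shares at most $\tau_0:=C\sqrt{d\ln n}/n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $u_i,\xi_i$ be as in Theorem \ref{thm:linear}, let $p=1+1/\ln n$ with $n\ge C$, and fix $0<r\le1$. With probability at least $0.98$, every $v$ with $\|v\|_2=r$ satisfies
\[
H(v):=\frac1n\sum_i\big(|\xi_i-\ip{u_i}v|^p-|\xi_i|^p\big)\ge cr^2-Cr\sqrt{d/n}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(s)=|s|^p$ on $[-n,n]$, continued along its tangent lines outside. Then $\varphi$ is convex, even and $2e$-Lipschitz, and $\varphi(s)\le|s|^p$. With probability at least $0.99$ all $|\xi_i|\le n$. On this event, replacing $|\cdot|^p$ by $\varphi$ does not increase $H$.

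Let $h(s)=\Ex[\varphi(\xi-s)-\varphi(\xi)]$. This function is even and convex, and $h(0)=0$. Its second derivative is the Gaussian convolution of the measure $\varphi''$, which gives $[-1,1]$ mass $2p$. Hence $h''\ge c$ on $[-1,1]$, and $h(s)\ge c\min\{s^2,1\}$ for all $s$. For unit $v$, the Paley--Zygmund inequality gives $\Ex\min\{\ip uv^2,1\}\ge c$. So $\Ex h(\ip uv)\ge cr^2$ when $\|v\|_2=r$. By Fact \ref{fact:dev} and Markov's inequality, the uniform deviation from this mean is at most $Cr\sqrt{d/n}$ with probability $0.99$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{sec:params}

\begin{proof}
Run the mechanism of Theorem \ref{thm:reg} with $\bar R=3nR^2$ in place of $R$, and with
\[
p=1+1/\ln n,\qquad\tau=\tau_0,\qquad\nu=d+7 .
\]
Set $\zeta=\sqrt{\rho/(54\nu)}$ for zCDP and $\zeta=\eps/(27\nu)$ for pure DP. Define $\beta$ by $\sqrt\beta=100\Lambda\tau\sqrt{\ln n}/\zeta$. Then $\sqrt\beta\le CL\kappa$, with $\kappa$ as in Theorem \ref{thm:glm}. The assumption on $n$ makes $\sqrt\beta+\sqrt{d/n}$ at most a small constant times $\alpha$. In particular $\beta\le1$, so privacy follows from Theorem \ref{thm:reg}(c) and Appendix \ref{app:time}.

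The vector $(u_i,\xi_i)$ is standard subgaussian, with a different constant, and $z_i$ is a fixed linear image of it. On the event of Lemma \ref{lem:design}, all records have norm at most $\bar R$ and all weights equal $1$. With probability $0.99$ we also have $\frac1n\sum_i|\xi_i|^p\le C$.

Let $\hat v=\Sigma^{1/2}(\hat\theta-\theta^*)/\sigma$. Dividing the guarantee $F_D(\hat\theta,-1)\le(1+6\beta)F_D(\theta^*,-1)$ by $n\sigma^p$ gives
\[
H(\hat v)\le C(\beta+1/n).
\]
Take $r=A(\sqrt\beta+\sqrt{d/n})$ for a large constant $A$. The assumption on $n$ ensures $r\le\alpha/2$. By Lemma \ref{lem:growth}, $H$ exceeds the displayed bound on the whole sphere of radius $r$. Since $H$ is convex and $H(0)=0$, it follows that $\|\hat v\|_2\le\alpha/2$. Rounding adds less than $1/n\le\alpha/2$, and the failure probabilities sum to less than $0.1$.
\end{proof}

\section{Efficient Implementation for Other Statistical Tasks}\label{sec:other}

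\subsection{Generalized Linear Losses}

Here the preprocessed norm serves as a regularizer. Apply Section \ref{sec:norm} to $z_i=x_i$ with $p=1+1/\ln n$. For $\lambda>0$ define
\[
\|\theta\|=\lambda n^{-1/p}N(\theta),\qquad
V(\theta)=\frac\lambda n\sum_iw_i\,\phi(\ip{x_i}\theta,y_i)+\|\theta\|^2,\qquad E=V-\min_\Theta V .
\]

\begin{lemma}\label{lem:glm}
For $\tau,\beta,\zeta$ as in Theorem \ref{thm:reg}, these energies satisfy \eqref{eq:B} on all neighboring databases.
\end{lemma}

\begin{proof}
By H\"older's inequality, the first term of $V$ is $1$-Lipschitz in $\|\cdot\|$. Hence $E(\theta)\ge V(\theta)-V(0)\ge\|\theta\|^2-\|\theta\|$, which gives $\|\theta\|^2\le1+2E(\theta)$.

For the $n+1$ records of two neighboring databases, H\"older's inequality and \eqref{eq:rows} give
\[
\frac\lambda n\sum_k|\omega_k-\omega_k'|\,|\ip{x_k}u|\le2^{1-1/p}\gamma^{1/p}\|u\|\le4\gamma\|u\| .
\]
The last step uses $\gamma\ge1/n$ and $n^{p-1}=e$. Combining this with Lemma \ref{lem:grad}, for $x,y\in\Theta$,
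\[
|W(x)-W(y)|\le\gamma\|x-y\|\big(4+10\max\{\|x\|,\|y\|\}\big)\le19\gamma\|x-y\|\sqrt{1+S}.
\]
Fact \ref{fact:convex} gives $J\ge\frac{p-1}2\|x-y\|^2$. Condition \eqref{eq:B} follows because $722\gamma^2/(p-1)\le4\zeta^2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:glm}]
Use the parameters of Section \ref{sec:params}, increasing $\beta$ to $d/n$ if it is smaller. If $\beta$ exceeds a small constant, output $0$, whose excess risk is at most $B$. Otherwise run $\Sample$ with $\lambda=\sqrt\beta/B$. Privacy follows from Lemma \ref{lem:glm} and Theorem \ref{thm:sample}.

Fix a large constant $A$. By Lemma \ref{lem:design}, Fact \ref{fact:dev} and Markov's inequality, the following hold with probability at least $0.95$, with constants independent of $A$. All weights equal $1$. We have $\|\theta\|\ge c\lambda\|\theta\|_\Sigma$ for all $\theta$, and $\|\theta^*\|\le C\sqrt\beta$. Whenever $\|\theta-\theta^*\|_\Sigma\le AB$, the empirical and population excess risks differ by at most $CAB\sqrt{d/n}$. For such $\theta$ we get
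\begin{equation}\label{eq:glm}
V(\theta)-V(\theta^*)\ge\lambda\big(\mathcal L(\theta)-\mathcal L(\theta^*)\big)+c\beta\|\theta\|_\Sigma^2/B^2-CA\beta .
\end{equation}
If $\|\theta-\theta^*\|_\Sigma=AB$, the right side is at least $(c(A-1)^2-CA)\beta>6\beta$. The output satisfies $V(\hat\theta)-V(\theta^*)\le6\beta$ with probability $1-2^{-\nu}$. By convexity, it then has $\|\hat\theta-\theta^*\|_\Sigma\le AB$. Now \eqref{eq:glm} bounds its excess risk by $O(\beta/\lambda)=O(B\sqrt\beta)$. Rounding adds at most $B/n$.
\end{proof}

\subsection{The Mean}

Apply Section \ref{sec:norm} to $z_i=(x_i,1)$ with $p=1$. Let $\mathbf e$ be the last coordinate vector and $N_*$ the dual norm of $N$. Put $b=\eta\mathbf e+\sum_iw_iz_i$. The last coordinate of $b$ is $N(\mathbf e)$, so $b=N(\mathbf e)(g,1)$, where $g\in\Theta$ is a weighted mean of the records and the origin. Define
\[
E(\theta)=N_*\big(N(\mathbf e)(\theta,1)-b\big).
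\]
This is an energy with minimizer $g$.

\begin{lemma}\label{lem:mean}
If $\Lambda\tau\le1/100$, neighboring databases satisfy $E'\le(1+3\gamma)E+3\gamma$.
\end{lemma}

\begin{proof}
We have $N_*(b)\le1$, and \eqref{eq:rows} gives $N_*(b-b')\le\gamma$. Also $N'_*\le(1+\gamma)N_*$, and $k=N'(\mathbf e)/N(\mathbf e)$ satisfies $|k-1|\le\gamma$. From
\[
N'(\mathbf e)(\theta,1)-b'=k\big(N(\mathbf e)(\theta,1)-b\big)+(k-1)b+(b-b')
\]
we obtain $E'\le(1+\gamma)\big((1+\gamma)E+2\gamma\big)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Take $\bar R,\tau,\nu$ and $\zeta=\eps/(27\nu)$ as in Section \ref{sec:params}, and set $\beta=3\gamma/\zeta\le CLd^{3/2}/(n\eps)$. The assumption on $n$ gives $\beta\le1$. Lemma \ref{lem:mean} then gives \eqref{eq:A}, and privacy follows from Theorem \ref{thm:sample}(b).

Apply Lemma \ref{lem:design} to the vectors $(u_i,1)$. On its event all weights equal $1$, so $N(\mathbf e)=n+\eta$ and $g=\sum_ix_i/(n+\eta)$. On the same event, $N(v,-\ip\mu v)\le3n\|v\|_\Sigma$ for all $v$; the regularizer is absorbed using $\Sigma\succeq R^{-2}I$. If $E(\hat\mu)\le6\beta$, then for all $v$,
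\[
n\,|\ip{\hat\mu-g}v|\le6\beta\,N(v,-\ip\mu v)\le18\beta n\|v\|_\Sigma .
\]
Thus $\|\hat\mu-g\|_{\Sigma^{-1}}\le18\beta$. Finally, Markov's inequality gives $\|g-\mu\|_{\Sigma^{-1}}\le C\sqrt{d/n}$ outside a further event of probability $0.01$, and rounding adds less than $1/n$.
\end{proof}

\section{Optimality}\label{sec:opt}

We first show that the factor $\Lambda$ in Theorem \ref{thm:pre} is necessary, even for preprocessing that is not a reweighting.

\begin{proposition}
Let $\tau\le1$ and $n\ge\lceil1/\tau\rceil$. Suppose a rule $D\mapsto F_D$ returns $\ell_0+\sum_i\ell_i$ whenever all shares are at most $\tau$, and satisfies $F_{D'}\le(1+\gamma)F_D$ on all neighbors. Then $\gamma\ge\frac\tau2\ln(K/\tau)$.
\end{proposition}

\begin{proof}
Let $k=\lceil1/\tau\rceil\le2/\tau$. Compare the zero database with the one whose nonzero records are $k$ copies of $K\ell_0$. Both have all shares at most $\tau$. Hence $e^{\gamma k}\ge1+kK\ge K/\tau$.
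\end{proof}

For constant $\beta$ and $p-1\ge1/\ln n$, Theorem \ref{thm:reg} leaves the loss unchanged for shares up to $\tilde\Omega(\eps/d)$ under pure DP, and up to $\tilde\Omega(\sqrt{\rho/d})$ under zCDP. A packing argument shows that no mechanism can be accurate for substantially larger shares.

\begin{proposition}\label{prop:pack}
Fix $1<p\le2$, $\tau\le1$ and $d\ge C$. Let $n$, and then $R$, be sufficiently large. Suppose that on every regression database with all shares at most $\tau$, a mechanism minimizes the unweighted $N(\theta,-1)^2$ to within a factor $1.01$ with probability at least $1/2$. If it is $\eps$-DP, then $\tau\le C\eps/d$. If it is $\rho$-zCDP, then $\tau\le C\sqrt{\rho/d}$.
\end{proposition}

\begin{proof}
Let $k=\lceil1/\tau\rceil$. Draw $n-k$ records uniformly from the unit sphere of $\R^{d+1}$. By the uniform law of large numbers, for large $n$ we can fix an outcome whose $\ell_p$ norm is within a factor $1.001$ of a multiple of the Euclidean norm, and whose shares are at most $\tau$. Let $D_0$ consist of these records and $k$ zeros. For a unit vector $u\in\R^d$, let $D_u$ replace the zeros by $k$ copies of $\frac R2(u,1)$. All shares in $D_u$ are at most $\tau$.

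Comparing with $\theta=u$ shows that, for large $R$, any acceptable output on $D_u$ satisfies $1+\|\theta\|_2^2\le2.03$ and $|\ip u\theta-1|\le0.005$. It therefore lies within $1/5$ of $u$. There are $e^{cd}$ unit vectors at pairwise distance at least $1/2$. For one of them, this ball has probability at most $e^{-cd}$ on $D_0$ and at least $1/2$ on $D_u$. Group privacy then forces $\eps k=\Omega(d)$ or $\rho k^2=\Omega(d)$, respectively.
\end{proof}

\section{Future Directions}

Our pure privacy bounds are a factor $\sqrt d$ above linear sample size. Proposition \ref{prop:pack} suggests that an improvement would have to use more about the data than its shares, and we do not know whether this is possible in polynomial time.

Our best bounds use $p$ close to $1$. It would be useful to preprocess the least squares estimator itself with sensitivity $\tilde O(\sqrt d/n)$ on subgaussian data, where our guarantee is $\tilde O(d/n)$. It also remains to obtain nearly linear sample size for the mean under zCDP, since the dual norm used there lacks the uniform convexity that we need for condition \eqref{eq:B}.

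\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:design}}\label{app:design}

A union bound over the records and over a $1/2$-net of the sphere gives $\max_i\|u_i\|_2\le C\sqrt{d+\ln n}\le n$ with probability $0.99$. For unit $v$, the Paley--Zygmund inequality gives $c\le\Ex|\ip uv|\le1$. By Fact \ref{fact:dev} and Markov's inequality, the empirical averages are uniformly within $C\sqrt{d/n}$ of these expectations with probability $0.99$. This proves (a).

By Jensen's inequality, $\sum_k|\ip{u_k}v|^p\ge n(c\|v\|_2)^p$ for all $v$. Applying this to $A^\top v$ bounds the share of $z_i$ by $\|u_i\|_2^p/(nc^p)$. Since $\|u_i\|_2^{p-1}\le n^{p-1}\le e$, part (b) follows. \qed

\subsection{Running Time}\label{app:time}

We use the ellipsoid method and log-concave sampling \cite{LV06}. Given an evaluation oracle for a convex $G$-Lipschitz function $f$ on a ball of radius $R$, with $G\ge1$, the latter samples from the density proportional to $e^{-f}$ to within total variation $\delta$ in time $\mathrm{poly}(d,\log(GR/\delta))$.

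An error in total variation alone does not preserve pure or concentrated privacy, so we first make the output space finite. Let $Y$ be a grid of mesh at most $(nR)^{-5}$ in $[-R,R]^d$, with $\ln|Y|=O(d\log(nR))$. The \emph{ideal} algorithm outputs a uniform point of $Y$ with probability $2^{-\nu}$. Otherwise it rounds the output of $\Sample$ to $Y$. This is post-processing, and it gives every output probability at least $2^{-\nu}/|Y|$.

Let $\xi=\zeta^2$. Suppose an implementation is within total variation $\delta=\xi2^{-\nu}/(2|Y|)$ of the ideal algorithm on every database. Then each output probability is correct to within a factor $e^\xi$. This adds at most $2\xi$ to the pure privacy parameter, and at most $3\xi$ to $\mathrm D_q$ for $q\ge2$. For $q<2$ we use $\mathrm D_q\le\mathrm D_2$. Both parameters $9\nu\zeta$ and $18\nu\zeta^2$ therefore grow by a factor of at most $3$.

It remains to achieve error $\delta$. In all our mechanisms $\beta,\zeta\ge n^{-2}$, so $\ln(1/\delta)=O(\nu\log(nR))$. Up to probability $\delta/3$, the parameter $t$ is at most $t_{\max}=O((\nu+\ln(1/\delta))/\beta)$. Our energies and their Euclidean Lipschitz constants are bounded by $\mathrm{poly}(nR)$. Changing the weights by factors $e^{\pm\delta'}$, with $\delta'\le1$, changes the energies by at most $\delta'\,\mathrm{poly}(nR)$. It thus suffices to compute the weights, the minima and the dual norm to precision $\delta'=\delta/(t_{\max}\,\mathrm{poly}(nR))$.

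By Lemma \ref{lem:contract}, the weights reach this precision after $O(\Lambda\ln(\Lambda/\delta'))$ iterations, provided each $s_i(w)$ is computed to relative error $c\delta'/\Lambda$. Each such computation is a convex program, and it can be skipped when $\|z_i\|_2\le\eta/n$, since then $T(w)_i=1$. The total time is $\mathrm{poly}(n,\nu,\log R)$. \qed

\end{document}
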